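# A Short Analysis of Output Perturbation for Private Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li, Xiao and Low (2026) showed that phased output perturbation solves convex stochastic compositional optimization under differential privacy with few gradient computations. Their proof controls generalization by combining stability with a covering net, McDiarmid's inequality and exponential moments. We prove their theorem, for the same algorithm and parameters, by exchanging one sample at a time with an independent copy. The argument treats inner and outer samples alike, and the only privacy or generalization result it imports is the Gaussian mechanism. With other parameters, the same proof gives the rates known for non-compositional problems, in both the strongly convex and the convex case.

## 1 INTRODUCTION

This paper concerns the stochastic compositional optimization (SCO) problem

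$$\min_{x\in\mathcal X}\ \Phi(x):=f(g(x)),\qquad f(y):=\mathbb E_{\xi\sim\mathcal P}[F(y;\xi)],\quad g(x):=\mathbb E_{\zeta\sim\mathcal Q}[G(x;\zeta)], \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ and $g$ takes values in $\mathbb R^p$. Such objectives occur in risk management, reinforcement learning and meta-learning. The learner receives $n$ outer samples from $\mathcal P$ and $m$ inner samples from $\mathcal Q$, and its output must be $(\epsilon,\delta)$-differentially private (DP). We write

$$N:=\min\{n,m\},\qquad \rho:=\sqrt{d\log(2.5/\delta)}/\epsilon .$$

Liu et al. (2026), abbreviated LLXL below, introduced this private problem. Their work culminates in their Theorem 5.4, which we take as its main theorem. It states that, for convex objectives, phased output perturbation (Phased OP) is private and has excess population loss

$$\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\frac{\sqrt d}{\sqrt m}+\rho\Big(\frac1n+\frac1{\sqrt m}\Big)\Big).$$

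The difficult step is generalization. The empirical objective is not an average over the inner samples, so the textbook passage from stability to generalization does not apply. LLXL use stability for the outer samples only. For the inner samples they cover $\mathcal X$ by a net, apply McDiarmid's inequality at each net point, convert the tails into exponential moments, and bound the maximum over the net.

We remove all four of these steps. Changing one sample changes the empirical objective by a function with a small Lipschitz constant. This fact makes the minimizer stable, and an exchange argument of a few lines shows that it also makes the minimizer generalize. We obtain three results.

- Theorem 5.2 is the main theorem of LLXL, with their algorithm and parameters.
- Theorem 5.1 is their strongly convex output perturbation (OP) bound. It needs the condition $\nabla\Phi(x^*)=0$, which their proof uses implicitly. We show that the bound can fail without it.
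- Theorem 5.3 retunes Phased OP so that it attains every loss bound in LLXL, without that condition. This includes the rates stated for their noisy gradient methods NSCGD and NSCSC, although we do not reanalyze those two algorithms.

Table 1 compares the guarantees.

**Table 1:** Excess population loss and gradient complexity. The upper block is the $\mu$-strongly convex case and the lower block is the convex case. Here $L$ is the smoothness constant of $\Phi$.

| Methods | Population loss | Gradient complexity |
|---|---|---|
| NSCSC (LLXL) | $\mathcal O\big(\frac1{\mu n}+\frac1{\mu\sqrt m}+\frac{\rho}{\mu N}\big)$ | $\mathcal O(\min\{n^{7/3},m^{7/6}\})$ |
| OP (LLXL; Thm 5.1), if $\nabla\Phi(x^*)=0$ | $\tilde{\mathcal O}\big(\frac1{\mu^2n}+\frac{\sqrt d}{\mu\sqrt m}+\frac{\rho^2}{\mu^2n^2}+\frac{\rho^2}{\mu m}\big)$ | $\tilde{\mathcal O}(n+m+(L/\mu)^3)$ |
| Retuned Phased OP (Thm 5.3) | $\mathcal O\big(\frac1{\mu N}+\frac{\rho^2}{\mu N^2}\big)$ | $\tilde{\mathcal O}(N+(L/\mu)^3)$ |
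| | | |
| NSCSC (LLXL) | $\mathcal O\big(\frac1{\sqrt N}+\frac\rho N\big)$ | $\mathcal O(N^4)$ |
| Phased OP (LLXL; Thm 5.2) | $\tilde{\mathcal O}\big(\frac1{\sqrt n}+\frac{\sqrt d}{\sqrt m}+\frac\rho n+\frac\rho{\sqrt m}\big)$ | $\tilde{\mathcal O}(n^{3/2}+m)$ |
| Retuned Phased OP (Thm 5.3) | $\mathcal O\big(\frac1{\sqrt N}+\frac\rho N\big)$ | $\tilde{\mathcal O}(N^{3/2})$ |

**Paper Organization** Section 2 discusses earlier work and the origin of our tools. Section 3 fixes the setting. Section 4 presents the algorithm and a general utility bound, and Section 5 specializes that bound. Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

We group the relevant literature into optimization, generalization and privacy.

### 2.1 Stochastic Compositional Optimization

Wang et al. (2017) and Chen et al. (2021) analyzed the stochastic gradient methods on which NSCGD and NSCSC are built. Lian et al. (2017) obtained linear convergence for strongly convex finite sums through variance reduction. The solver in Appendix C is a projected version of their method.

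### 2.2 Stability and Generalization

The stability of regularized minimizers goes back to Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). For nested objectives, Hu et al. (2020a) used covering nets, as LLXL do. Yang et al. (2024) obtained dimension-free bounds by applying a sample-splitting argument to the vector-valued generalization error of the inner function. Our proof never has to estimate that error at a data-dependent point.

Telescoping through hybrid samples and exchanging one coordinate is a classical device connected with the Efron–Stein inequality. It appears, for example, in the covariance identity of Chatterjee (2008). Maurer and Pontil (2019) developed a related symmetrization for nonlinear statistics. The bias estimate we use is standard for smooth outer functions (Hu et al., 2020a,b).

### 2.3 Differentially Private Stochastic Convex Optimization

Phased regularization and its telescoping analysis are due to Feldman et al. (2020). Zhang et al. (2022) formulated the method for an arbitrary solver, and LLXL carried it over to (1). We keep that part of the argument.

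Gopi et al. (2022) based privacy on the Lipschitz constant of the difference between neighboring objectives. Lowy and Liu (2025) bounded this constant for bilevel problems, which is the closest precedent for our Lemma A.1. Their population bound uses Wasserstein distances and the Efron–Stein inequality, and contains a term $n^{-1/4}$.

## 3 PRELIMINARIES

This section records the notation, the assumptions and the one privacy fact we use.

### 3.1 Notations

A dataset is a list $S=(\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_m)$. In utility statements its entries are independent, with $\xi_i\sim\mathcal P$ and $\zeta_j\sim\mathcal Q$. The empirical objective is

$$\Phi_S:=f_S\circ g_S,\qquad f_S:=\frac1n\sum_{i=1}^nF(\cdot\,;\xi_i),\qquad g_S:=\frac1m\sum_{j=1}^mG(\cdot\,;\zeta_j).$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\nabla G\in\mathbb R^{d\times p}$ for the transposed Jacobian, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $x^*$ for a solution of (1).

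As in LLXL, $\mathcal O$ hides the constants in Assumptions 3.1 and 3.2, but not $\mu$. The notation $\tilde{\mathcal O}$ also hides logarithmic factors. In our loss bounds these are only powers of $\log n$.

### 3.2 Assumptions

The following assumptions hold throughout. Each is contained in, or follows from, the hypotheses of LLXL.

**Assumption 3.1.** Every $F(\cdot\,;\xi)$ is $L_f$-Lipschitz and has a $C_f$-Lipschitz gradient. Every $G(\cdot\,;\zeta)$ is $L_g$-Lipschitz, has a $C_g$-Lipschitz Jacobian, and has norm at most $M_g$ on $\mathcal X$.

**Assumption 3.2.** The set $\mathcal X$ is compact and convex, with diameter at most $D_X$.

**Assumption 3.3.** For some $\mu\ge0$, the function $\Phi$ and all functions $\Phi_S$, for datasets of any size, are $\mu$-strongly convex on $\mathcal X$. The convex case is $\mu=0$.

Define

$$\Gamma:=L_g(L_f+C_fM_g),\qquad L:=L_fC_g+L_g^2C_f .$$

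By the chain rule, $\Phi$ and $\Phi_S$ are $\Gamma$-Lipschitz and $L$-smooth. In particular, the excess loss never exceeds $\Gamma D_X$, and $\mu\le L$ unless $\mathcal X$ is a single point.

### 3.3 Differential Privacy

Two datasets are *neighbors* if they differ in one entry. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(S')\in O)+\delta$ for all neighbors $S,S'$ and all measurable $O$. We take $\epsilon\in(0,1]$ and $\delta\in(0,1)$, so $\rho>1/2$. This is the range of the following fact, on which the output perturbation results of LLXL also rest.

**Fact 3.4** (Gaussian mechanism; Dwork and Roth, 2014, Theorem A.1)**.** *Let $\|v-v'\|\le s$ and $Z\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma\ge s\sqrt{2\log(1.25/\delta)}/\epsilon$. Then $\mathbb P(v+Z\in O)\le e^\epsilon\,\mathbb P(v'+Z\in O)+\delta$ for every measurable $O$.*

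The endpoint cases ($\epsilon=1$, or equality for $\sigma$) follow from the cited statement by continuity.

## 4 PHASED OUTPUT PERTURBATION

We state the algorithm with free parameters, so that one analysis covers all three results.

### 4.1 The Algorithm

Split $S$ by position into disjoint batches $S_1,\dots,S_K$, possibly leaving some entries unused. Batch $k$ has $n_k\ge1$ outer and $m_k\ge1$ inner samples, and $N_k:=\min\{n_k,m_k\}$.

> **Algorithm 1: Phased Output Perturbation**
>
> **Inputs:** batches $S_k$, weights $\lambda_k\ge0$ with $\alpha_k:=\mu+\lambda_k>0$, tolerances $\tau_k$, and a fixed point $\tilde x_0\in\mathcal X$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Let $\hat x_k$ be the minimizer of $\Phi_{S_k}(x)+\frac{\lambda_k}2\|x-\tilde x_{k-1}\|^2$ over $\mathcal X$.
> 2. Run any solver on this problem whose output $x_k$ satisfies, for every input,
> $$\mathbb P(\|x_k-\hat x_k\|>\tau_k)\le\delta/4,\qquad \mathbb E\|x_k-\hat x_k\|^2\le\tau_k^2. \tag{2}$$
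> 3. Set $\tilde x_k=\Pi_{\mathcal X}\big(x_k+\mathcal N(0,\sigma_k^2I_d)\big)$, where $\sigma_k=4\tau_k\sqrt{2\log(2.5/\delta)}/\epsilon$.
>
> **Return:** $\tilde x_K$.

LLXL put the first condition of (2) in their pseudocode and use a stronger form of the second in their analysis (their Eq. (23)). We consider two choices of tolerance, of which the first is theirs:

$$\text{(a)}\quad \tau_k=\frac{L_fL_g}{\alpha_kn_k}+\sqrt{\frac{L_fM_g}{\alpha_km_k}},\qquad\qquad \text{(b)}\quad \tau_k=\frac{\Gamma}{\alpha_kN_k}.$$

### 4.2 Utility Analysis

The next lemma describes a single phase. It takes the place of Lemmas 5.1, 5.3 and C.1 in the analysis of LLXL.

**Lemma 4.1.** *Fix $c\in\mathcal X$ and $\lambda\ge0$ with $\alpha:=\mu+\lambda>0$. Let $\hat x_S$ minimize $\Phi_S(x)+\frac\lambda2\|x-c\|^2$ over $\mathcal X$. For neighbors $S,S'$,*

$$\|\hat x_S-\hat x_{S'}\|\le2\min\Big\{\frac{L_fL_g}{\alpha n}+\sqrt{\frac{L_fM_g}{\alpha m}},\ \frac\Gamma{\alpha N}\Big\}. \tag{3}$$

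*Moreover, for every fixed $u\in\mathcal X$,*

$$\mathbb E[\Phi(\hat x_S)]-\Phi(u)\le\frac\lambda2\|u-c\|^2+\frac{5\Gamma^2}{\alpha N}. \tag{4}$$

To prove (4), we turn $S$ into an independent copy one entry at a time. Each increment of the objective changes sign when the old and new entries are exchanged, while the minimizer barely moves. The expected increment is therefore at most a small Lipschitz constant times a small displacement. Appendix A gives the details.

Summing (4) over the phases gives the following theorem, proved in Appendix B.1.

**Theorem 4.2.** *With tolerances (a) or (b), Algorithm 1 is $(\epsilon,\delta)$-DP. For every $j\in\{1,\dots,K\}$,*

$$\mathbb E[\Phi(\tilde x_K)-\Phi(x^*)]\le\frac{\lambda_jD_X^2}2+\sum_{k=j}^K\frac{5\Gamma^2}{\alpha_kN_k}+18\rho^2\sum_{k=j}^{K-1}\lambda_{k+1}\tau_k^2+6\Gamma\rho\,\tau_K. \tag{5}$$

The freedom to choose $j$ matters. The weights of LLXL do not depend on $m$, so when $m\ll n$ their early phases are too weakly regularized for (4) to help. Our analysis skips those phases.

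## 5 EXCESS POPULATION LOSS

We first recover the two output perturbation theorems of LLXL and then retune the parameters. The loss bounds are proved in Appendix B and hold for any solver satisfying (2). The gradient counts refer to the solver in Appendix C.

### 5.1 Strongly Convex Case

A single unregularized phase is Algorithm 2 of LLXL.

**Theorem 5.1** (cf. LLXL, Theorem 5.2)**.** *Let $\mu>0$ and $\nabla\Phi(x^*)=0$. Take $K=1$, $S_1=S$, $\lambda_1=0$ and tolerance (a). Then Algorithm 1 is $(\epsilon,\delta)$-DP, uses $\tilde{\mathcal O}(n+m+(L/\mu)^3)$ gradient computations, and satisfies*

$$\mathbb E[\Phi(\tilde x_1)-\Phi(x^*)]=\mathcal O\Big(\frac1{\mu^2n}+\frac1{\mu\sqrt m}+\rho^2\Big(\frac1{\mu^2n^2}+\frac1{\mu m}\Big)\Big).$$

LLXL do not state the condition $\nabla\Phi(x^*)=0$, but they use it when they bound the excess loss by a multiple of the squared distance to $x^*$. Appendix B.2 gives a counterexample without it.

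### 5.2 Convex Case

The parameters in the next theorem are those of Algorithm 3 of LLXL, with the rounding made explicit. The conditions on $n$ and $m$ only ensure that there is at least one phase and that the batches are nonempty.

**Theorem 5.2** (Main theorem; LLXL, Theorem 5.4)**.** *Let $\mu=0$, $n\ge2$, $K=\lceil\log_2n\rceil$ and $m\ge K$. Take tolerances (a) and*

$$n_k=\lfloor n/K\rfloor,\qquad m_k=\lfloor m/K\rfloor,\qquad \lambda_k=2^k\,\frac{L_fL_g}{D_X}\max\Big\{\frac1{\sqrt n},\frac\rho n\Big\}.$$

*Then Algorithm 1 is $(\epsilon,\delta)$-DP, uses $\tilde{\mathcal O}(n^{3/2}+m)$ gradient computations, and satisfies*

$$\mathbb E[\Phi(\tilde x_K)-\Phi(x^*)]=\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\frac1{\sqrt m}+\rho\Big(\frac1n+\frac1{\sqrt m}\Big)\Big).$$

Our hidden constant involves $C_f$ through $\Gamma$. Smoothness of the outer function is a standing assumption of LLXL, though for this theorem they use it only in the gradient count.

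### 5.3 Sharper Rates

Tolerance (b) decays like $1/m_k$ rather than $1/\sqrt{m_k}$. Combining it with shrinking batches improves both theorems.

**Theorem 5.3.** *Let $N\ge2$. Put $\alpha=\mu$ if $\mu>0$, and $\alpha=(\Gamma/D_X)\sqrt{1/N+\rho^2/N^2}$ if $\mu=0$. Take tolerances (b) and*

$$K=\lfloor\log_2N\rfloor,\qquad n_k=m_k=\lfloor N/2^k\rfloor,\qquad \lambda_k=8^{k-1}\alpha-\mu .$$

*Then Algorithm 1 is $(\epsilon,\delta)$-DP and, for an absolute constant $C$,*

$$\mathbb E[\Phi(\tilde x_K)-\Phi(x^*)]\le\begin{cases}\dfrac{C\Gamma^2}{\mu}\Big(\dfrac1N+\dfrac{\rho^2}{N^2}\Big),&\mu>0,\\[2ex] C\Gamma D_X\Big(\dfrac1{\sqrt N}+\dfrac\rho N\Big),&\mu=0.\end{cases}$$

*The gradient counts are $\tilde{\mathcal O}(N+(L/\mu)^3)$ and $\tilde{\mathcal O}(N^{3/2})$, respectively.*

These losses have the same order as the optimal ones for non-compositional problems with $N$ samples (see Feldman et al., 2020). They imply all the other loss bounds in Table 1, and hence those of NSCGD, which equal those of NSCSC. For the comparison, use $\mu\le L$ and note that the NSCSC bounds are trivial unless $\rho\le N$.

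## 6 CONCLUSION

Neighboring compositional objectives differ by a function with Lipschitz constant $\mathcal O(1/n)$ or $\mathcal O(1/m)$. This observation gives both stability and generalization, so output perturbation can be analyzed without uniform convergence. The exchange step does not use the form $f_S\circ g_S$, and it may also be useful for multi-level and bilevel problems.

# Supplementary Materials

Section A proves Lemma 4.1. Section B proves the privacy and loss bounds; for the main theorem, only Sections A, B.1 and B.3 are needed. Section C verifies the gradient counts.

## A Supporting Lemmas

We repeatedly use the following elementary property. If $H$ is $\alpha$-strongly convex on $\mathcal X$ with minimizer $\hat x$, then

$$H(u)\ge H(\hat x)+\tfrac\alpha2\|u-\hat x\|^2\qquad\text{for all }u\in\mathcal X. \tag{6}$$

Write $S=(z_1,\dots,z_{n+m})$. Put $\Delta_i=2L_fL_g/n$ for the outer positions $i\le n$, and $\Delta_i=2\Gamma/m$ for the inner positions $i>n$.

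**Lemma A.1.** *If $S$ and $S'$ differ only in position $i$, then $h:=\Phi_S-\Phi_{S'}$ is $\Delta_i$-Lipschitz on $\mathcal X$. If $i>n$, then also $|h|\le2L_fM_g/m$ on $\mathcal X$.*

*Proof.* If $i\le n$, then $nh$ is a difference of two $L_fL_g$-Lipschitz functions. If $i>n$, then $f_S=f_{S'}$, and on $\mathcal X$ we have $\|g_S-g_{S'}\|\le2M_g/m$ and $\|\nabla g_S-\nabla g_{S'}\|\le2L_g/m$. The bound on $|h|$ follows, and

$$\|\nabla h\|\le\|(\nabla g_S-\nabla g_{S'})\nabla f_S(g_S)\|+\|\nabla g_{S'}(\nabla f_S(g_S)-\nabla f_S(g_{S'}))\|\le\frac{2L_gL_f+2L_gC_fM_g}m=\Delta_i.\qquad\square$$

### Proof of Lemma 4.1

*Stability.* Let $S,S',h$ be as in Lemma A.1. Adding (6) for the two regularized objectives gives

$$\alpha\|\hat x_S-\hat x_{S'}\|^2\le h(\hat x_{S'})-h(\hat x_S).$$

Since $h$ is $\Delta_i$-Lipschitz,

$$\|\hat x_S-\hat x_{S'}\|\le\Delta_i/\alpha. \tag{7}$$

For $i>n$, the bound on $|h|$ also gives $\|\hat x_S-\hat x_{S'}\|\le2\sqrt{L_fM_g/(\alpha m)}$. Together these prove (3).

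*Exchange.* Let $(z_1',\dots,z_{n+m}')$ be an independent copy of $S$. Define

$$T_i:=(z_1',\dots,z_i',z_{i+1},\dots,z_{n+m}),\qquad h_i:=\Phi_{T_i}-\Phi_{T_{i-1}},$$

and let $S^i$ be $S$ with only $z_i$ replaced by $z_i'$. Exchanging $z_i$ and $z_i'$ preserves the joint distribution, turns $h_i$ into $-h_i$, and turns $S$ into $S^i$. Hence, by Lemma A.1 and (7),

$$\mathbb E[h_i(\hat x_S)]=\tfrac12\,\mathbb E[h_i(\hat x_S)-h_i(\hat x_{S^i})]\le\frac{\Delta_i^2}{2\alpha}.$$

Let $\bar\Phi(x):=\mathbb E[\Phi_S(x)]$. Since $T_0=S$ and $T_{n+m}$ is independent of $S$, summing over $i$ gives

$$\mathbb E[\bar\Phi(\hat x_S)-\Phi_S(\hat x_S)]\le\frac{2\Gamma^2}\alpha\Big(\frac1n+\frac1m\Big)\le\frac{4\Gamma^2}{\alpha N}. \tag{8}$$

*Bias.* At a fixed $x\in\mathcal X$ we have $\bar\Phi(x)=\mathbb E[f(g_S(x))]$, $\mathbb E[\nabla g_S(x)]=\nabla g(x)$ and $\mathbb E\|g_S(x)-g(x)\|^2\le M_g^2/m$. Therefore

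$$\|\nabla\bar\Phi(x)-\nabla\Phi(x)\|=\big\|\mathbb E\big[\nabla g_S(x)\big(\nabla f(g_S(x))-\nabla f(g(x))\big)\big]\big\|\le\frac{L_gC_fM_g}{\sqrt m}\le\frac\Gamma{\sqrt N}. \tag{9}$$

*Conclusion.* Put $R=\|\hat x_S-u\|$. Applying (9), (8) and (6) in this order,

$$\begin{aligned}\mathbb E[\Phi(\hat x_S)]-\Phi(u)&\le\mathbb E\Big[\bar\Phi(\hat x_S)-\bar\Phi(u)+\frac{\Gamma R}{\sqrt N}\Big]\\&\le\frac{4\Gamma^2}{\alpha N}+\mathbb E\Big[\Phi_S(\hat x_S)-\Phi_S(u)+\frac{\Gamma R}{\sqrt N}\Big]\\&\le\frac{4\Gamma^2}{\alpha N}+\frac\lambda2\|u-c\|^2+\mathbb E\Big[\frac{\Gamma R}{\sqrt N}-\frac\alpha2R^2\Big].\end{aligned}$$

The last integrand is at most $\Gamma^2/(2\alpha N)$, which proves (4). $\square$

## B Privacy and Utility Analysis

### B.1 Proof of Theorem 4.2

*Privacy.* Neighboring datasets differ in at most one batch, say the $k$-th. Earlier phases have the same distribution under both, and later phases are post-processing of $\tilde x_k$. It therefore suffices to treat phase $k$ with $\tilde x_{k-1}$ fixed.

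By (3), the two exact minimizers are within $2\tau_k$ of each other. By (2), independent runs of the solver on the two batches then end within $4\tau_k$ of each other, except with probability $\delta/2$. For each such pair of outputs, apply Fact 3.4 with $s=4\tau_k$ and $\delta/2$ in place of $\delta$. Averaging over the runs gives $(\epsilon,\delta)$-DP.

*Utility.* Projection is nonexpansive, and the noise is centered and independent of $x_k-\hat x_k$. Thus

$$\mathbb E\|\tilde x_k-\hat x_k\|^2\le\tau_k^2+d\sigma_k^2=(1+32\rho^2)\tau_k^2\le36\rho^2\tau_k^2. \tag{10}$$

Batch $S_k$ is independent of the earlier phases, so we may condition on them and apply (4) with $c=\tilde x_{k-1}$. Take $u=x^*$ in phase $j$, and $u=\hat x_{k-1}$ in each phase $k>j$. With (10), this gives

$$\mathbb E[\Phi(\hat x_j)-\Phi(x^*)]\le\frac{\lambda_jD_X^2}2+\frac{5\Gamma^2}{\alpha_jN_j},\qquad \mathbb E[\Phi(\hat x_k)-\Phi(\hat x_{k-1})]\le18\rho^2\lambda_k\tau_{k-1}^2+\frac{5\Gamma^2}{\alpha_kN_k}.$$

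Finally, Lipschitz continuity and (10) give $\mathbb E[\Phi(\tilde x_K)-\Phi(\hat x_K)]\le6\Gamma\rho\tau_K$. Adding these inequalities proves (5). $\square$

This establishes privacy in Theorems 5.1–5.3. We now prove their loss bounds.

### B.2 Proof of Theorem 5.1

Smoothness, the condition $\nabla\Phi(x^*)=0$, and (6) applied to $\Phi$ give

$$\Phi(\tilde x_1)-\Phi(x^*)\le\frac L2\|\tilde x_1-x^*\|^2\le L\|\tilde x_1-\hat x_1\|^2+\frac{2L}\mu\big(\Phi(\hat x_1)-\Phi(x^*)\big).$$

By (10) and (4), the expectation is at most $36L\rho^2\tau_1^2+10L\Gamma^2/(\mu^2N)$. This is the claimed bound with $1/(\mu^2m)$ in place of $1/(\mu\sqrt m)$. The claim follows because the excess loss is $\mathcal O(1)$ and $\min\{1,t^2\}\le t$ for $t\ge0$. $\square$

**The condition $\nabla\Phi(x^*)=0$ cannot be dropped.** Let $\mathcal X=[0,1]$ and $G(x;\zeta)=x$. Let $F(y;\xi)=y+y^2/2$ on $[0,1]$, extended by its tangent lines outside. Then $\mu=1$, and an exact solver returns $x^*=0$.

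Fix $\delta$, and take $m=n^2$ and $\epsilon=n^{-1/2}$, so that $\sigma_1=\Theta(n^{-1/2})$. For large $n$, we have $\tilde x_1\ge\sigma_1$ with constant probability. The expected excess loss is therefore $\Omega(n^{-1/2})$, whereas Theorem 5.2 of LLXL as printed would give $\tilde{\mathcal O}(1/n)$.

### B.3 Proof of Theorem 5.2

We may assume $\rho\le\sqrt m$, since otherwise the trivial bound $\Gamma D_X$ suffices. Put $a=L_fL_g/D_X$. Since $\lambda_K\ge a$, there is a first index $j$ with $\lambda_j\ge a/\sqrt m$. Either $j=1$ or $\lambda_j<2a/\sqrt m$, so

$$\lambda_j=\mathcal O\Big(\frac1{\sqrt N}+\frac\rho n\Big).$$

For $k\ge j$ we have $\alpha_k=\lambda_k\ge a\max\{1/\sqrt N,\rho/n\}$. Also $n_k\ge n/(2K)$ and $m_k\ge m/(2K)$. The remaining terms of (5) therefore satisfy

$$\begin{aligned}\frac1{\alpha_kN_k}&=\tilde{\mathcal O}\Big(\frac1{\sqrt N}\Big),\\ \rho^2\lambda_{k+1}\tau_k^2&=\tilde{\mathcal O}\Big(\frac{\rho^2}{\lambda_kn^2}+\frac{\rho^2}m\Big)=\tilde{\mathcal O}\Big(\frac\rho n+\frac\rho{\sqrt m}\Big),\\ \rho\tau_K&=\tilde{\mathcal O}\Big(\frac\rho n+\frac\rho{\sqrt m}\Big),\end{aligned}$$

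where the last line uses $\lambda_K\ge a$. Each sum in (5) has at most $K=\mathcal O(\log n)$ terms, and the theorem follows. $\square$

### B.4 Proof of Theorem 5.3

The batches fit in $S$ because $\sum_kN/2^k\le N$. We have $\alpha_k=8^{k-1}\alpha$ and $N_k\ge N/2^{k+1}$, so

$$\alpha_kN_k\ge4^{k-2}\alpha N,\qquad \alpha_kN_k^2\ge2^{k-5}\alpha N^2 .$$

Moreover, $\lambda_{k+1}\tau_k^2\le8\Gamma^2/(\alpha_kN_k^2)$. Since $N_K=1$ and $\rho>1/2$, we also have $\Gamma\rho\tau_K\le2\rho^2\Gamma^2/(\alpha_KN_K^2)$. Summing the geometric series in (5) with $j=1$ gives, for an absolute constant $C'$,

$$\mathbb E[\Phi(\tilde x_K)-\Phi(x^*)]\le\frac{(\alpha-\mu)D_X^2}2+\frac{C'\Gamma^2}\alpha\Big(\frac1N+\frac{\rho^2}{N^2}\Big).$$

Substituting the two values of $\alpha$ proves both bounds. $\square$

## C Gradient Complexity

LLXL obtain their gradient counts by citing compositional SVRG (Lian et al., 2017). For completeness, we verify its guarantee on a constrained domain.

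**Lemma C.1.** *In the setting of Lemma 4.1, let $\ell=L+\lambda$ and $\kappa=\ell/\alpha$. Given $w\in\mathcal X$, one can compute $w^+\in\mathcal X$ with $\mathbb E\|w^+-\hat x_S\|^2\le\frac14\|w-\hat x_S\|^2$, using $\mathcal O(n+m+\kappa^3)$ evaluations of $G$, $\nabla G$ and $\nabla F$.*

*Proof.* Let $H$ be the regularized objective and write $\hat x=\hat x_S$. The exact step $P(x)=\Pi_{\mathcal X}(x-\nabla H(x)/\ell)$ minimizes the upper model $Q(u)=H(x)+\langle\nabla H(x),u-x\rangle+\frac\ell2\|u-x\|^2$ over $\mathcal X$. Since $Q(P(x))\ge H(\hat x)$, property (6) for $Q$ and strong convexity of $H$ give

$$H(\hat x)+\tfrac\ell2\|P(x)-\hat x\|^2\le Q(\hat x)\le H(\hat x)+\tfrac{\ell-\alpha}2\|x-\hat x\|^2 .$$

Hence $\|P(x)-\hat x\|\le(1-\frac1{2\kappa})\|x-\hat x\|$.

Compute $g_S(w)$ and $\nabla\Phi_S(w)$ once, and let $q=\lceil(32\kappa)^2\rceil$. At a point $x$, draw $q$ uniform indices $j$ and $q$ uniform pairs $(i,j)$, all independently, and form

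$$\begin{aligned}y&=g_S(w)+\frac1q\sum_j\big[G(x;\zeta_j)-G(w;\zeta_j)\big],\\ v&=\nabla\Phi_S(w)+\frac1q\sum_{(i,j)}\big[\nabla G(x;\zeta_j)\nabla F(y;\xi_i)-\nabla G(w;\zeta_j)\nabla F(g_S(w);\xi_i)\big].\end{aligned}$$

The summands have norm at most $L_g\|x-w\|$ and $L\|x-w\|$, respectively. Also $\mathbb E[y]=g_S(x)$, and $\mathbb E[v\mid y]=\nabla g_S(x)\nabla f_S(y)$ is within $L_gC_f\|y-g_S(x)\|$ of $\nabla\Phi_S(x)$. Consequently,

$$\big(\mathbb E\|v-\nabla\Phi_S(x)\|^2\big)^{1/2}\le\frac{(L+L_g^2C_f)\|x-w\|}{\sqrt q}\le\frac{\ell\,\|x-w\|}{16\kappa}.$$

Starting from $w$, iterate $x\leftarrow\Pi_{\mathcal X}\big(x-(v+\lambda(x-c))/\ell\big)$ with fresh indices at each step. The root-mean-square distance $e_t$ to $\hat x$ after $t$ steps satisfies

$$e_{t+1}\le\Big(1-\frac1{2\kappa}\Big)e_t+\frac{e_t+e_0}{16\kappa}.$$

Thus $e_t\le\big(\exp(-\frac{7t}{16\kappa})+\frac17\big)e_0$, which is at most $e_0/2$ for $t=\lceil3\kappa\rceil$. Each step costs $\mathcal O(q)$ evaluations. $\square$

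In phase $k$, repeat Lemma C.1 $\mathcal O\big(\log(2+D_X/(\tau_k\sqrt\delta))\big)$ times. Then $\mathbb E\|x_k-\hat x_k\|^2\le\delta\tau_k^2/4$, which implies (2) by Markov's inequality. Since $\kappa\le1+L/\alpha_k$, the total cost is

$$\sum_{k=1}^K\tilde{\mathcal O}\big(n_k+m_k+(L/\alpha_k)^3\big).$$

The counts in Section 5 follow from $\alpha_k\ge\mu$ in the strongly convex case, $\alpha_k\ge L_fL_g/(D_X\sqrt n)$ in Theorem 5.2, and $\alpha_k\ge\Gamma/(D_X\sqrt N)$ in the convex case of Theorem 5.3.
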